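# Recall Systems: Exact Tolerance Thresholds for Learning Category Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

A recall system uses an index from features to categories to produce a short list of candidates for each instance. Suppose that instances have at most $k\ge2$ features, and that some index misses no true category and has at most $\tau\ge1$ false positives on each instance. We show that an index with no misses and at most $k\tau-1$ false positives per instance can be found in polynomial time. Achieving $k\tau-2$ is NP-hard for every fixed $(k,\tau)\ne(2,1)$. The hardness proof rests on envy-free cake cutting. A randomized online algorithm that stores only the index attains the threshold $k\tau-1$. In the worst case, the Indexer algorithm of Madani, Greiner, Kempe and Salavatipour needs a tolerance of $(k^2-k+1)\tau$ to converge, and this is exact when its optional normalization is omitted. For the total number of false positives, we give a randomized $(k+\epsilon)$-approximation for fixed $k$ and $\epsilon$ and any budget on false negatives.

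## 1 Introduction

When there are very many categories, it is too expensive to run every category's classifier on every instance. Madani, Greiner, Kempe and Salavatipour [MGKS07] proposed learning an *index* that maps features to categories, and running only the classifiers of the categories it retrieves. Their online algorithm, the Indexer, has a *tolerance* parameter $t$. It updates when it misses a true category or retrieves more than $t$ false ones. The tolerance thus controls the work spent on one instance.

They showed that the Indexer converges at tolerance $0$ when a perfect index exists. They also showed that, with $k\ge3$ features per instance, the total number of false positives is NP-hard to approximate within $k-1-\epsilon$, and they asked for algorithms with approximation guarantees. Neither result covers the setting in which the Indexer is used, where the best index needs some tolerance $\tau>0$. How much tolerance must an efficient learner then be given?

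In this paper, we answer this question exactly for learners that output an index. For $k\ge2$ and $\tau\ge1$, the answer is $k\tau-1$, unless P = NP. The hard training sets have only $k\tau$ categories. It is NP-hard to tell whether $\tau+1$ candidates per instance suffice, or whether every index with perfect recall retrieves *all* the categories on some instance. The one exception is $(k,\tau)=(2,1)$, where $k\tau-1=\tau$ and nothing is lost.

In Sec. 2, we prove this threshold and attain it online by a random walk on indices. In Sec. 3, we determine how far the results of [MGKS07] are from optimal. The Indexer can cycle forever at any tolerance below $(k^2-k+1)\tau$. For example, if $k=75$ and $\tau=1$, then tolerance 74 is achievable, 73 is NP-hard, and the Indexer may need 5551. We also show that their hardness factor for the total count cannot be raised above $k$ unless NP = RP, even when false negatives are allowed. Sec. 4 covers related work, and Sec. 5 concludes.

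## 2 Indexing under a Tolerance

An instance is a pair $x=\langle F_x,Y_x\rangle$ of nonempty finite sets, its features and its true categories. Throughout, $k\ge2$ and $|F_x|\le k$. An index $C$ is a set of edges $(f,c)$ between features and categories. An edge $(f,c)$ is *active* on $x$ if $f\in F_x$, and $C$ retrieves the categories of its active edges. We write $\Phi_-(x)$ for the set of true categories that are not retrieved, and $\Phi_+(x)$ for the set of retrieved categories that are not true.

An index *errs* on $x$ at tolerance $t$ if $\Phi_-(x)\neq\emptyset$ or $|\Phi_+(x)|>t$. It is *$t$-tolerant* for a set $S$ of instances if it errs on none of them. Tolerances are nonnegative integers.

### 2.1 Problem Formulation and Complexity

We are given a finite set $S$ that has a $\tau$-tolerant index, and we seek a $t$-tolerant one.

**Theorem 2.1** *Let $k\ge2$ and $\tau\ge1$.*

1. *If $S$ has a $\tau$-tolerant index, then a $(k\tau-1)$-tolerant index can be computed in deterministic polynomial time.*
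2. *For every fixed $(k,\tau)\ne(2,1)$, it is NP-hard to distinguish sets $S$ that have a $\tau$-tolerant index from sets that have no $(k\tau-2)$-tolerant index. This holds even with $k\tau$ categories in total and one true category per instance.*

**Proof of part 1.** Consider the following linear constraints on variables in $[0,1]$, for all $x\in S$:
$$\sum_{f\in F_x}z_{f,c}\ge1\quad(c\in Y_x),\qquad y_{x,c}\ge z_{f,c}\quad(f\in F_x,\ c\notin Y_x),\qquad \sum_{c\notin Y_x}y_{x,c}\le\tau .$$
A $\tau$-tolerant index gives a 0/1 solution. Number the $z$-variables $1,\dots,N$. By maximizing and minimizing the $j$th one, we find a solution $P_j$ in which it differs from $1/k$.

Take the convex combination of the $P_j$ with weights proportional to $\lambda^{j-1}$. Any given $z$-variable equals $1/k$ only when $\lambda$ is a root of a nonzero polynomial of degree less than $N$. So some $\lambda\in\{1,\dots,N^2\}$ gives a solution in which no $z$-variable equals $1/k$.

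Output the edges with $z_{f,c}>1/k$. Every true category is retrieved. Every false positive has $y_{x,c}>1/k$, so an instance has fewer than $k\tau$ of them. $\square$

Part 2 uses two known results.

*Layered label cover.* An input has variables in layers $X_0,\dots,X_\ell$, with values in a finite set $U$. A constraint from a variable $v$ to a variable $v'$ in a later layer is a map $\pi_{v,v'}:U\to U$. An assignment $\sigma$ satisfies it if $\pi_{v,v'}(\sigma(v))=\sigma(v')$. A *chain* consists of one variable from each layer, with a constraint between every two. It is *weakly satisfied* if at least one of these constraints is satisfied.

For every $\ell$ and $\epsilon>0$, there is a constant $|U|$ for which it is NP-hard to distinguish satisfiable inputs from inputs in which every assignment weakly satisfies less than an $\epsilon$ fraction of the chains ([BWŽ21, Theorem 4.1], adapting [DGKR05]).

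*Envy-free division* [Str80, Gal84]. A division of $[0,n]$, $n>0$, into $h$ pieces is a sequence $0=y_0\le\dots\le y_h=n$. Its $j$th piece is $[y_{j-1},y_j]$. Suppose that each of $h$ players *accepts* certain pieces of each division, and that:

- (i) for each player and each $j$, the divisions in which she accepts piece $j$ form a closed set;
- (ii) in every division, every player accepts a piece of positive length.

Then there is a division whose pieces can be assigned bijectively to players who accept them.

Call a family $\mathcal F$ of subsets of $U$ *$k$-hungry* if it is closed under supersets and, whenever $k$ sets (not necessarily distinct) cover $U$, one of them is in $\mathcal F$. The following lemma is the core of the proof.

**Lemma 2.2** *Let $w=k\tau-1\ge2$ and $D=(4w)^{w+1}$. If $\mathcal F_1,\dots,\mathcal F_w$ are $k$-hungry families on a finite set $U$, then at least one of the following holds.*

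- *(a) There are sets $A_c\in\mathcal F_c$, $1\le c\le w$, such that no element lies in more than $\tau$ of them.*
- *(b) For some $c$ and some $d\in\{(4w)^i:0\le i\le w\}$, the family $\mathcal F_c$ has members of size at most $d$, and one set of size at most $D$ meets all these members.*

**Proof.** Suppose that (b) fails. Each $\mathcal F_c$ contains $U$. Let $m_c$ be the least size of a member. There are $w+1$ choices for $d$, and their intervals $(d,4wd]$ are disjoint, so we can fix a $d$ whose interval contains no $m_c$. Call $c$ *small* if $m_c\le d$, and *large* if $m_c>4wd$.

Write the number of large $c$ as $pk+h$ with $0\le h<k$. Since $pk\le w<k\tau$, we have $p\le\tau-1$. Split the large $c$ into $p$ groups of size $k$ and a remainder of size $h$.

We choose the sets $A_c$ in three steps, while growing a set $Z$ that starts empty. In Steps 1 and 3, we identify the elements of the current $U\setminus Z$ with the unit intervals $[0,1],\dots,[n-1,n]$. There we have $|Z|\le 3wd<|U|$, so $n>0$. Piece $j$ of a division determines a set $Q_j\subseteq U$, and player $c$ accepts it if $Q_j\in\mathcal F_c$. In both steps, the divisions for which $Q_j$ contains a given element form a closed set. Since $\mathcal F_c$ is closed under supersets, condition (i) follows.

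*Step 1: the full groups.* We serve the groups one at a time and keep the following invariant. After $i$ groups, $|Z|\le2(k-1)i\le2w$, each element of $Z$ lies in at most $i+1$ chosen sets, and every other element lies in at most $i$.

For the next group, divide $[0,n]$ into $k$ pieces. Let $Q_j$ consist of the elements whose intervals *meet* piece $j$, and add $Z$ to $Q_1$. These $k$ sets cover $U$, so every player accepts some piece. If piece $j$ lies within one unit interval, then $|Q_j|\le 2w+3\le4wd$, so no large player accepts it. In particular, (ii) holds. Take an envy-free division, and let $A_c$ be the set assigned to player $c$.

Every piece has been assigned, so none lies within one unit interval. Hence each unit interval meets at most two pieces. An interval that meets two pieces contains one of the $k-1$ cut points, so at most $2(k-1)$ elements are used twice by this group. The elements of $Z$ are used once. Adding the twice-used elements to $Z$ restores the invariant.

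*Step 2: the small players.* For each small $c$ in turn, choose $A_c\in\mathcal F_c$ of size at most $d$ and disjoint from $Z$, and add it to $Z$. Such a set exists because (b) fails and $|Z|\le2w+wd\le3wd\le D$ throughout. Afterwards, elements of $Z$ lie in at most $p+1$ chosen sets, and the other elements lie in at most $p$.

*Step 3: the remainder.* If $h>0$, divide $[0,n]$ into $h$ pieces. This time let $Q_j$ consist of the elements whose intervals are *contained in* piece $j$. The sets $Q_j$ are disjoint from each other and from $Z$.

The set $Q_0$ of all other elements has size at most $|Z|+h-1\le4wd$, so it is in no large player's family. The $h+1\le k$ sets $Q_0,\dots,Q_h$ cover $U$. Therefore each player accepts some piece $j\ge1$, and this piece has positive length because $Q_j\ne\emptyset$. Thus (ii) holds, and an envy-free division supplies the remaining sets $A_c$.

Every element now lies in at most $p+1\le\tau$ chosen sets, which is (a). $\square$

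**Proof of Theorem 2.1, part 2.** Let $w$ and $D$ be as in the lemma. We reduce from layered label cover with $\ell=w(w+1)$ and $\epsilon=1/(2D)^2$.

A *statement* is a pair $(v,A)$ of a variable and a set $A\subseteq U$. It is true under $\sigma$ if $\sigma(v)\in A$. Let $\Rightarrow$ be the reflexive and transitive relation generated by
$$(v,A)\Rightarrow(v,A')\ \text{ for }A\subseteq A',\qquad (v,A)\Rightarrow(v',\pi_{v,v'}(A))\ \text{ for each constraint.}$$
Under a satisfying assignment, $\Rightarrow$ preserves truth.

The categories are $0,1,\dots,w$, split into $k$ *blocks* of size $\tau$. A feature $f$ consists of a block together with a statement $f[c]$ for each nonzero category $c$ of that block. We include all such features. There are two kinds of instances.

- *Covering instances.* Take a category $c\ne0$, a variable $v$, sets $A_1,\dots,A_k$ that cover $U$, and features $f_1,\dots,f_k$ of the block of $c$ with $(v,A_i)\Rightarrow f_i[c]$ for all $i$. Include $\langle\{f_1,\dots,f_k\},\{c\}\rangle$.
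- *Packing instances.* Take a variable $v$ and sets $A_1,\dots,A_w$ such that no element lies in more than $\tau$ of them. From each block take the feature with $f[c]=(v,A_c)$ for all its nonzero $c$. Include the instance with these $k$ features and true category $0$.

Since $k$, $\tau$ and $|U|$ are constants, the construction takes polynomial time.

Suppose that $\sigma$ satisfies all constraints. Connect each feature $f$ to the nonzero categories $c$ of its block for which $f[c]$ is true. Also connect it to $0$ if $0$ is in its block. In a covering instance, some $(v,A_i)$ is true, so $c$ is retrieved, and all retrieved categories lie in one block. A packing instance retrieves $0$ and the at most $\tau$ categories $c$ with $\sigma(v)\in A_c$. This index is $\tau$-tolerant.

Conversely, suppose that $C$ is $(k\tau-2)$-tolerant. For each variable $v$ and category $c\ne0$, define
$$\mathcal F_{v,c}=\{A\subseteq U:\ (f,c)\in C\text{ for every feature }f\text{ of the block of }c\text{ with }(v,A)\Rightarrow f[c]\}.$$
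By transitivity,
$$A\in\mathcal F_{v,c}\ \text{ and }\ (v,A)\Rightarrow(v',A')\quad\text{imply}\quad A'\in\mathcal F_{v',c}.\tag{1}$$
In particular, $\mathcal F_{v,c}$ is closed under supersets. Suppose that $k$ sets $A_i\notin\mathcal F_{v,c}$ covered $U$. For each $i$ there would be a feature $f_i$ with $(v,A_i)\Rightarrow f_i[c]$ and $(f_i,c)\notin C$. These features form a covering instance on which $C$ misses $c$. Hence $\mathcal F_{v,c}$ is $k$-hungry.

Apply Lemma 2.2 to $\mathcal F_{v,1},\dots,\mathcal F_{v,w}$. Alternative (a) would give a packing instance with $w=k\tau-1$ false positives. So (b) holds for some pair $(c,d)$, which we call the *type* of $v$. Choose $A_v\in\mathcal F_{v,c}$ of size at most $d$, and a set $Z_v$ of size at most $D$ that meets all such members. Assign to each $v$, independently, a uniformly random element of $A_v\cup Z_v$. This set is nonempty and has size at most $2D$.

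There are $w(w+1)$ types and $w(w+1)+1$ layers. So every chain contains two variables $v,v'$ of the same type $(c,d)$, with $v$ in the earlier layer. By (1), the set $\pi_{v,v'}(A_v)$ is in $\mathcal F_{v',c}$. It has size at most $d$, so it meets $Z_{v'}$. The constraint from $v$ to $v'$ is therefore satisfied with probability at least $1/(2D)^2$. It follows that some assignment weakly satisfies at least an $\epsilon$ fraction of the chains. $\square$

### 2.2 An Online Algorithm

The linear program above needs the whole training set. The algorithm in Fig. 1 reaches the same threshold online. It keeps no weights and changes one edge per error.

```
Algorithm Walk(t)
 1. Start with C empty.
 2. For each instance x:
   2.1 Retrieve categories for x using C.
   2.2 If some true category c is missed, choose f in F_x
       uniformly at random and insert (f,c).
   2.3 Otherwise, if there are more than t false positives,
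       choose one of them uniformly at random and delete
       any one of its active edges from C.
```

Figure 1: The Walk algorithm at tolerance $t$. If several categories are missed, step 2.2 treats any one of them.

### 2.3 Convergence

**Theorem 2.3** *Let $\tau\ge0$ and $t\ge\max\{0,k\tau-1\}$. Suppose that a fixed index $C^*$ with $s\ge1$ edges is $\tau$-tolerant for all instances presented. The instances may depend on the algorithm's past choices. Then:*

1. *Walk makes $M$ or more errors with probability at most $3ks/\sqrt M$, for every $M\ge1$;*
2. *if $t\ge k\tau$, its expected number of errors is at most $3ks/\gamma$, where $\gamma=1-k\tau/(t+1)$.*

**Proof.** Let
$$\Psi=(k-1)\,|C^*\setminus C|+|C\setminus C^*|,$$
with initial value $\Psi_0=(k-1)s$. Each update changes $\Psi$ by an amount $\Delta$ with $1\le|\Delta|\le k-1$.

An inserted edge is new, and it belongs to $C^*$ with probability at least $1/k$. Conditioned on the past and on the current instance,
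$$E\Delta\le-(k-1)/k+(1-1/k)=0.$$
At a deletion, $C^*$ retrieves at most $\tau$ of the at least $t+1$ false positives. So the deleted edge belongs to $C^*$ with probability at most $\tau/(t+1)$, and
$$E\Delta\le k\tau/(t+1)-1=-\gamma\le0.$$
Thus $\Psi$ is a nonnegative supermartingale.

For part 1, put $\Lambda=\sqrt M$. We may assume $\Lambda\ge3ks$. Stop the process if $\Psi\ge\Lambda$, which happens with probability at most $\Psi_0/\Lambda$. Until then, each update raises $(\Lambda-\Psi)^2$ in expectation by $E\Delta^2-2(\Lambda-\Psi)E\Delta\ge1$. In the stopped process, $(\Lambda-\Psi)^2\le\Lambda^2$. Its expected number of updates is therefore at most $\Lambda^2-(\Lambda-\Psi_0)^2\le2\Lambda\Psi_0$. By Markov's inequality, the probability of $M$ or more errors is at most
$$\Psi_0/\Lambda+2\Lambda\Psi_0/M=3\Psi_0/\Lambda.$$

For part 2, consider any finite number of rounds. The drift bounds give $E\Psi\le\Psi_0$, and at most $\Psi_0/\gamma$ deletions in expectation. Insertions exceed deletions by $|C|\le s+\Psi$. The expected total is at most $2\Psi_0/\gamma+s+\Psi_0\le3ks/\gamma$. $\square$

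At tolerance $2k\tau$, Walk makes $O(ks)$ updates in expectation. This is the order obtained in [MGKS07, Sec. 2.3] for a perfect index.

For fixed $k$ and $\tau\le t\le k\tau-2$, no polynomial-time online learner that maintains an index has a polynomial error bound, even with probability $1/2$, unless NP = RP. Indeed, we could repeatedly feed such a learner an instance of $S$ on which its index errs, until none remains or the bound is exceeded. This would decide the problem of Theorem 2.1(2).

## 3 Comparisons

### 3.1 The Tolerance Needed by the Indexer

The Indexer has a learning rate $r>1$ and an inclusion threshold $g$, which we take in $(0,1)$. Each edge has a weight, initially $0$, and the index consists of the edges whose weight exceeds $g$. There are two kinds of update.

- For each false negative, all its active edges are *promoted*. A positive weight is multiplied by $r$. A zero weight becomes $1/\mathrm{df}(f)$, where $\mathrm{df}(f)$ counts the instances so far that contain the feature $f$.
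- If there are more than $t$ false positives, all their active edges are *demoted*: their weights are divided by $r$.

An optional normalization rescales the weights of an updated category so that the largest is $1$. The following theorem also holds if zero weights are promoted to $1$.

**Theorem 3.1** *Let $k\ge2$, $\tau\ge1$, $r>1$, $0<g<1$ and $t^*=(k^2-k+1)\tau$.*

1. *If $t\ge t^*$, the Indexer without normalization makes finitely many errors on every sequence drawn from a finite set that has a $\tau$-tolerant index.*
2. *There is an ordered finite set with a $\tau$-tolerant index on which, for every $t<t^*$, the Indexer errs in every pass, with or without normalization.*

**Proof.** (1) Let $C^*$ be $\tau$-tolerant. There are finitely many edges, so after some time no zero weight is promoted. Consider the run from then on. Give an edge of weight $\omega>0$ the level $\lambda=\lceil\log_r(\omega/g)\rceil$. It is in the index exactly when $\lambda\ge1$, and an update moves its level by one. Summing over edges of positive weight, let
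$$\Psi=(k-1)\sum_{e\in C^*}\max\{0,1-\lambda(e)\}+\sum_{e\notin C^*}\max\{0,\lambda(e)\}.$$

A false negative promotes at most $k$ edges, all of level at most $0$, and at least one of them is in $C^*$. So the first term drops by at least $k-1$, and the second grows by at most $k-1$.

In a round with demotions, at most $\tau$ of the false positives are retrieved by $C^*$. Their at most $k\tau$ active edges raise $\Psi$ by at most $k(k-1)\tau$. There are at least $t+1-\tau$ other false positives. Each has no active edge in $C^*$ and has an active edge of positive level, so it lowers $\Psi$ by at least one. The net change is at most $t^*-t-1\le-1$.

Hence only finitely many rounds have demotions. After the last one, every error lowers the first term of $\Psi$, so the errors stop.

(2) Take the points of the grid $\{1,\dots,k\}^k$ and its axis-parallel lines. The $k$ lines through a point contain $k^2-k+1$ points in total. Each point owns $\tau$ categories, and there is one more category, $0$. There is a feature $(p,L)$ for each point $p$ on a line $L$, and a feature $a_c$ for each category $c\neq0$. A pass presents the following instances, in this order.

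- For each $c\ne0$, the *anchor* $\langle\{a_c\},\{c\}\rangle$.
- For each line $L$, the instance with features $(p,L)$, $p\in L$. Its true categories are $0$ and all categories owned by points of $L$.
- For each point $p$, the instance with features $(p,L)$, $L\ni p$. Its only true category is $0$.

Connect $a_c$ to $c$, and connect $(p,L)$ to $0$ and to the categories of $p$. This index is $\tau$-tolerant.

Category $0$ is never a false positive of the Indexer, so we may ignore it. In the first pass, each anchor edge gets weight $1$, and it is never promoted or demoted again. The line instances then give weight $1$ to every edge from a feature $(p,L)$ to a category owned by a point of $L$. Call these the *grid edges*. No other edge to a nonzero category ever gets positive weight.

Different lines have disjoint sets of features, and so do different points. Suppose that all grid edges have the same weight $\omega=r^{-j}$, for an integer $j\ge0$, at the start of a sweep through the lines or through the points.

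- A line instance has no false positives. If $\omega\le g$, it misses all its nonzero categories, and the sweep multiplies every grid weight by $r$. In this case $j\ge1$, since $g<1$. If $\omega>g$, the grid weights do not change.
- If $\omega>g$, a point instance has $t^*>t$ false positives, and the sweep divides every grid weight by $r$. If $\omega\le g$, the grid weights do not change.

By induction, the grid weights agree after each sweep and never exceed $1$. Because of the anchors, normalization has no effect. A pass that starts with $\omega\le g$ errs on every line, and one that starts with $\omega>g$ errs on every point. $\square$

In this example, $\omega$ eventually alternates across $g$. From then on, the Indexer errs on every line and every point in every pass. The proof also locates the extra factor of about $k$. One false positive of $C^*$ can make the Indexer demote $k$ useful edges, whereas Walk deletes at most one.

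### 3.2 Total Error Counts

The hardness theorem of [MGKS07] concerns the totals $\phi_\pm=\sum_{x\in S}|\Phi_\pm(x)|$. Given a budget $\theta_-$, let $\theta$ be the least $\phi_+$ of an index with $\phi_-\le\theta_-$.

Their reduction turns vertex cover in $k$-uniform hypergraphs into this problem with $\theta_-=0$, and it preserves the optimum. Karthik and Minzer [KM26] show that this vertex cover problem is NP-hard to approximate within $k-\epsilon$ for $k\ge4$, so that factor carries over. For $\theta_->0$, charging each edge separately for its false positives gives a $k^2$-approximation. We close the gap.

**Theorem 3.2** *For fixed $k\ge2$ and $0<\epsilon\le1$, there is a randomized polynomial-time algorithm that, given $S$ and an integer $\theta_-\ge0$, finds with probability at least $1/2$ an index with $\phi_-\le\theta_-$ and $\phi_+\le(k+\epsilon)\theta$.*

**Proof.** Call a pair $(x,c)$ *blue* if $c\in Y_x$, and *red* otherwise. An edge $(f,c)$ *touches* $(x,c)$ if $f\in F_x$, so each pair is touched by at most $k$ edges. We must touch a given number $T$ of blue pairs and few red ones. If $\theta=0$, take all edges that touch no red pair. Otherwise, put $\beta=(\epsilon/(16k^3))^2$ and $\eta=\beta\epsilon^2/(8k)$. We try all values of each quantity guessed below and keep the best feasible result.

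*Expensive edges.* From an optimal index, repeatedly take an edge that touches more than $\eta\theta$ new red pairs. At most $1/\eta$ edges are taken. Guess $\theta$ and these edges, and put the edges in the output. Delete the pairs they touch and reduce $T$ accordingly.

The *price* of an edge is the number of remaining red pairs it touches. Discard the edges of price above $\eta\theta$. The rest of the optimal index survives. It touches $\theta'$ red pairs, where $\theta-\theta'$ is the number already touched.

*Rounding.* Solve the linear program
$$\min\sum_{a\text{ red}}\ \max_{e\text{ touches }a}z_e\quad\text{subject to}\quad\sum_{b\text{ blue}}\min\Big\{1,\sum_{e\text{ touches }b}z_e\Big\}\ge T,\quad 0\le z_e\le1,$$
where an empty maximum is $0$. Its value is at most $\theta'$. Form a random set $R$ by omitting each edge $e$ independently with probability $\max\{0,1-kz_e\}^{1/k}$.

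A red pair is touched with probability at most $k\max z_e$. A blue pair is certainly touched if one of its edges has $z_e\ge1/k$. Otherwise, the AM–GM inequality shows that it is missed with probability $\prod(1-kz_e)^{1/k}\le1-\sum z_e$. So the numbers $B$ and $\rho$ of blue and red pairs touched satisfy $EB\ge T$ and $E\rho\le k\theta'$.

The differences $\rho(R)-\rho(R\setminus\{e\})$ lie in $[0,\eta\theta]$ and sum to at most $\rho(R)$. The Efron–Stein inequality gives
$$\operatorname{Var}\rho\le\sum_eE\big(\rho(R)-\rho(R\setminus\{e\})\big)^2\le\eta k\theta^2 .$$
Let $u$ be the largest integer with $\Pr[B\ge u]\ge\beta$. By Chebyshev's inequality, with probability at least $\beta/2$ we have both
$$B(R)\ge u\quad\text{and}\quad\rho(R)\le k\theta'+\epsilon\theta/2.$$
Fix such an outcome $R$.

*Completion.* If $B(R)\ge T$, we are done. Otherwise, finding a set of edges of least total price that touches $T-B(R)$ more blue pairs is a weighted partial set cover problem. Each element lies in at most $k$ sets, so it has a polynomial-time $k$-approximation [Bar01], which we use. It remains to bound the least price.

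Here $u<T$ and $\Pr[B>u]<\beta\le1/2$. Using $EB\ge T$ for the first bound, and Cauchy–Schwarz with $E\rho^2\le4k^2\theta^2$ for the second,
$$E[(B-u)\mathbf 1_{B\ge T}]\ge(T-u)/2,\qquad E[\rho\,\mathbf 1_{B\ge T}]\le2k\theta\sqrt\beta .$$
Hence some outcome $R'$ has $B(R')\ge T$ and $\alpha\rho(R')\le4k\theta\sqrt\beta$, where $\alpha=(T-u)/(B(R')-u)$.

The total price of $R'$ is at most $k\rho(R')$. It touches at least $B(R')-B(R)$ blue pairs that $R$ misses. Since $u\le B(R)<T\le B(R')$, we need at most an $\alpha$ fraction of them. Assign each of these pairs to one edge of $R'$ that touches it. Take edges in decreasing order of assigned pairs per unit price, with free edges first, until there are enough. The edges before the last cost at most $\alpha k\rho(R')$ in total, and the last costs at most $\eta\theta$.

The approximation algorithm therefore pays at most $k(4k^2\sqrt\beta+\eta)\theta\le\epsilon\theta/2$. Altogether,
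$$\phi_+\le(\theta-\theta')+k\theta'+\epsilon\theta\le(k+\epsilon)\theta.$$
Repeating the rounding $\lceil2/\beta\rceil$ times raises the success probability above $1/2$. $\square$

## 4 Related Work

Theorem 2.1 is a threshold for a promise constraint satisfaction problem, in the spirit of the $(2+\epsilon)$-SAT theorem of Austrin, Guruswami and Håstad [AGH17]. The closest earlier result is the dichotomy of Ficak, Kozik, Olšák and Stankiewicz for symmetric Boolean promise problems [FKOS19]. It covers systems of clauses and cardinality constraints in which any variable may occupy any position.

An index is more restricted. A recall constraint involves a single category, while a tolerance constraint counts distinct categories. Every instance imposes both kinds, on at most $k$ features. Our reduction must therefore handle a different, unrelated set family for each category, and Lemma 2.2 does so with no loss in the threshold.

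The decoding by small sets and their hitting sets follows [FKOS19]. Using layers to find two variables of the same type goes back to Dinur, Regev and Smyth [DRS05], who also used topology in a hardness proof; see [BWŽ21]. Cake-cutting arguments have been applied to indivisible items on a path in fair division [BCF+22]. On the algorithmic side, tie-avoiding rounding and a random walk with no upward drift handle the boundary case in [AGH17]. The walk originates in Papadimitriou's 2-SAT algorithm [Pap91]. Our analysis adapts it with an asymmetric potential.

Minimizing the total count is a partial red-blue set cover problem [CDKM00, CMV23]. Chlamtáč, Makarychev and Vakilian [CMV23] give an $\tilde O(m^{1/3})$-approximation for $m$ sets, with no bound on how many sets contain an element. For $\theta_-=0$, a factor of $k$ follows from work on covering with submodular costs [IN09]. We know of no earlier factor $k+\epsilon$ for general $\theta_-$.

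## 5 Summary

For $k\ge2$ features per instance and best tolerance $\tau\ge1$, we showed that the least tolerance at which an index can always be found in polynomial time is $k\tau-1$, unless P = NP. A weightless randomized algorithm attains it online, while the Indexer can need about $k$ times as much. For total counts with an arbitrary false negative budget, the approximation threshold is $k$ for every fixed $k\ge4$, unless NP = RP.

These are worst-case results, and the hardness applies to learners whose output is an index. Two questions remain open. One is the exact threshold when the learner may also miss a few true categories on each instance. The other is whether the normalized Indexer always converges at some tolerance that depends only on $k$ and $\tau$.
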